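# Sampling from Non-Exponential Weights: The Cost of an Implicit Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing the Kullback-Leibler divergence by a $\phi$-divergence in exponentially weighted aggregation (EWA) gives regret bounds for unbounded losses. It also moves the normalizing constant inside the weight function, where Monte Carlo methods cannot cancel it. We ask how many evaluations of the loss are needed to draw one point from the resulting posterior. An exact draw is possible if and only if $\phi'(0+)=-\infty$, which excludes the $\chi^2$ divergence. For the power divergence of order $p$, we determine the optimal expected cost of a draw with total variation error $\delta$. It is bounded for $p\le1$, of order $\log(1/\delta)$ for $1<p\le3/2$, of order $\delta^{3-2p}$ for $3/2<p\le2$, and of order $1/\delta$ for $p\ge2$. No divergence is harder than $\chi^2$. Nevertheless, the $\chi^2$ regret bound can be reached with $O(\sqrt T)$ draws from the prior over all $T$ rounds.

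## 1. Introduction

Consider online learning on a set $\Theta$ with losses $\ell_t:\Theta\to\mathbb R_+$. Given a prior $\pi$ and a learning rate $\eta>0$, Alquier (2021) studied the strategy that draws its decision $\theta_t$ from the $D_\phi$-posterior

$$\rho^t=\operatorname*{argmin}_{\rho}\left\{\sum_{s=1}^{t-1}\mathbb E_{\theta\sim\rho}[\ell_s(\theta)]+\frac{D_\phi(\rho\|\pi)}{\eta}\right\},$$

where $D_\phi(\rho\|\pi)=\int\phi(\mathrm d\rho/\mathrm d\pi)\,\mathrm d\pi$ for $\rho\ll\pi$. His Corollary 2.4 concerns $\phi(x)=x^2-1$. If $\int\ell_t^2\,\mathrm d\pi\le L^2$ for all $t$, then for every $\rho$,

$$\sum_{t=1}^T\mathbb E_{\rho^t}[\ell_t]\le\sum_{t=1}^T\mathbb E_\rho[\ell_t]+\frac{\eta L^2T}{2}+\frac{\chi^2(\rho\|\pi)}{\eta}.\tag{1}$$

His Proposition 3.1 gives the form of the posterior. With $V=\eta\sum_{s<t}\ell_s$ and $w$ the inverse of $\phi'$,

$$\rho^t(\mathrm d\theta)=w\big(\lambda-V(\theta)\big)\,\pi(\mathrm d\theta),\tag{2}$$

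where $\lambda$ is the number that makes the total mass equal to one.

For EWA, $w$ is an exponential, so $\lambda$ factors out and rejection sampling never needs its value. For other divergences, $\lambda$ changes the shape of the posterior. For $\chi^2$, it even determines the support. Alquier mentions Monte Carlo as a possible but expensive implementation, and turns to variational approximations. We ask whether one can draw from (2) at all, and what it costs not to know $\lambda$.

We characterize the divergences that allow exact sampling, and find the optimal dependence on the accuracy for every power divergence. For $\chi^2$, estimating $\lambda$ with a fixed budget turns out to be quadratically worse than an optimal sequential method. We then show that a learner who only wants (1) can avoid this cost.

### 1.1 Related works

Formula (2) has been extended in generalized variational inference, see Westerhout and Nguyen (2026).

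The closest algorithm we know is that of Huang et al. (2025), who sample from a $\chi^2$-regularized language model. They estimate $\lambda$ on a first sample, run rejection sampling on a second one, and prove a guarantee on the expected reward. Their method has a fixed budget, so in total variation it is subject to our $\delta^{-2}$ lower bound. Theorem 3.1 is an online counterpart of their reward guarantee, and shares its principle that an error on $\lambda$ can be absorbed in the regularization parameter.

Block and Polyanskiy (2023) determine the complexity of approximate rejection sampling when the density ratio is known. Cui and Liu (2025) debias samplers for ordinary posteriors built from prior draws. We know of no earlier characterization of the cost of sampling from (2).

Our tools come from Bernoulli factories, which turn $q$-coins into an $f(q)$-coin.

- Keane and O'Brien (1994) characterized the feasible $f$. The existence criterion in Theorem 2.2 adapts their ideas.
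- Nacu and Peres (2005) and Holtz, Nazarov and Peres (2011) related running times to smoothness, for $f$ bounded away from $0$ and $1$.
- Lemma 4.3 combines the subsampling argument of Nacu and Peres with the jackknife and with randomized telescoping (Rhee and Glynn, 2015). See also Koskela et al. (2025).

Here the target is an implicit functional of an arbitrary distribution, and the main difficulty is that it vanishes on an open set. The idea of refining a test only near its threshold is borrowed from nested simulation (Broadie, Du and Moallemi, 2011). Section 3 uses Poisson processes as in Maddison, Tarlow and Minka (2014), and a Gamma pivot as in Huber (2017).

### 1.2 Notations

The function $\phi$ is strictly convex and differentiable on $(0,\infty)$, with $\phi(1)=0$ and $\phi(0)=\phi(0+)$. We let $w$ be the inverse of $\phi'$, extended by $w(y)=0$ for $y\le\phi'(0+)$.

An *instance* is a prior $\pi$ together with a measurable $V:\Theta\to\mathbb R_+$. Put

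$$G(a)=\int w(a-V)\,\mathrm d\pi .$$

Throughout, $M\ge4$. An instance is *$M$-bounded* if $G(\phi'(M))\ge1$. There is then a unique $\lambda\in[\phi'(1),\phi'(M)]$ with $G(\lambda)=1$, and the posterior is $\rho=w(\lambda-V)\pi$. Its density is at most $M$. If $\lambda$ were known, rejection sampling would give an exact draw with $M$ evaluations of $V$ on average.

A *sampler* knows $\phi$, $M$ and $\pi$. It evaluates $V$ at $N$ adaptively chosen points, with $N<\infty$ almost surely, and returns a point of $\Theta$. It is *$\delta$-accurate* if, on every $M$-bounded instance, the law of its output is within $\delta$ of $\rho$ in total variation. It is *exact* if $\delta=0$.

Let $\mathcal C_\phi(M,\delta)$ be the infimum of the $C$ such that, for every prior, some $\delta$-accurate sampler has $\mathbb EN\le C$ on all $M$-bounded instances. Define $\overline{\mathcal C}_\phi(M,\delta)$ in the same way with the fixed budget $N\le C$. Neither changes if $\phi$ is multiplied by a positive constant or a multiple of $x-1$ is added to it.

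All our samplers access $\pi$ only through independent draws. All our lower bounds hold for the uniform prior on $[0,1]$. We write $\mathrm{kl}(a,b)$ for the Kullback-Leibler divergence between Bernoulli distributions.

### 1.3 Outline of the paper

Section 2 states the results on sampling, and Section 3 those on regret. Section 4 contains the proofs, except for two constructions given in the Appendix.

## 2. The Cost of Sampling from $D_\phi$-Posteriors

### 2.1 General results

**Theorem 2.1.** *There is a universal constant $C$ such that, for all $\phi$, $M$ and $\delta\in(0,1/2]$,*

$$\mathcal C_\phi(M,\delta)\le\frac{CM}{\delta},\qquad\overline{\mathcal C}_\phi(M,\delta)\le\frac{CM}{\delta^2}.$$

No further regularity of $\phi$ is needed. Whether $\delta=0$ can be reached depends only on the slope of $\phi$ at the origin.

**Theorem 2.2.**

*(i) If $\phi'(0+)>-\infty$, there is no exact sampler for the uniform prior on $[0,1]$, even with infinite expected cost. Moreover, $\mathcal C_\phi(M,\delta)\ge c\log(1/\delta)$ for small $\delta$, where $c>0$ depends on $\phi$ and $M$.*

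*(ii) If $\phi'(0+)=-\infty$, there is an exact sampler for every prior.*

*(iii) If in addition $w$ is three times differentiable, $w'>0$, and $(|w'|+|w''|+|w'''|)/w$ is bounded on $(-\infty,\phi'(2M)]$, then $\mathcal C_\phi(M,0)<\infty$.*

**Example 2.1.** For $\phi(x)=x^2-1$ we have $w(y)=y_+/2$, and exact sampling is impossible. For $\phi(x)=x^2-1+\gamma x\log x$ with $\gamma>0$, we have $w'=w/(2w+\gamma)$, so (iii) applies. Any positive amount of Kullback-Leibler regularization restores exact sampling at finite expected cost.

### 2.2 Comparison of the power divergences

For $p\in\mathbb R$, define $\phi_p$ by $\phi_p''(x)=x^{p-2}$. Up to constants, $p=0,\frac12,1,2$ give the reverse Kullback-Leibler, squared Hellinger, Kullback-Leibler and $\chi^2$ divergences. The following is our main result.

**Theorem 2.3.** *Fix $p$ and $M$. If $p\le1$, then $\mathcal C_{\phi_p}(M,0)<\infty$. If $p>1$, then as $\delta\to0$,*

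$$\mathcal C_{\phi_p}(M,\delta)\asymp\begin{cases}\log(1/\delta)&\text{if }1<p\le3/2,\\ \delta^{-(2p-3)}&\text{if }3/2<p<2,\\ \delta^{-1}&\text{if }p\ge2.\end{cases}$$

*For $p\ge2$ and $\delta\le10^{-3}$ we have, with universal constants,*

$$\mathcal C_{\phi_p}(M,\delta)\asymp\frac M\delta,\qquad\overline{\mathcal C}_{\phi_p}(M,\delta)\asymp\frac{M}{\delta^2}.$$

**Example 2.2.** In the setting of (1), $G(a)\ge(a-\int V\mathrm d\pi)/2$, so one can take $M=\max(4,1+\eta Lt/2)$. A draw from $\rho^t$ thus costs $O((1+\eta Lt)/\delta)$ evaluations of the cumulative loss, in any dimension and without convexity. The instances in our lower bound take two values, so this order is already necessary for losses in $\{0,1\}$.

**Remark 2.1.** The lower bounds allow arbitrary evaluation points, so they cover Markov chain and particle methods. They are worst-case bounds and leave room for faster methods when $V$ is, say, convex. For $p<2$ we do not determine the dependence on $M$, and the optimal samplers are economical in evaluations of $V$ but not in arithmetic. The samplers of Theorem 2.1 only compare and count.

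## 3. Online Aggregation with Few Draws

The difficulty above comes from prescribing the learning rate. A $\chi^2$-posterior with a suitable random learning rate can be sampled exactly, and this is enough for the regret.

### 3.1 The algorithm

Fix an integer $n\ge1$. Let $\Gamma_1<\Gamma_2<\cdots$ be the arrivals of a unit-rate Poisson process, and let the *particles* $\vartheta_1,\vartheta_2,\dots$ be independent draws from $\pi$. At time $t$, give particle $i$ the score

$$\eta\sum_{s=1}^{t-1}\ell_s(\vartheta_i)+\frac{2\Gamma_i}{n},$$

and choose $\theta_t$ uniformly among the $n$ particles with the lowest scores.

Particles are examined in order, and the search stops when $2\Gamma_i/n$ exceeds the $n$-th lowest score seen so far. A particle is drawn only when it is first needed, and is kept for later rounds.

### 3.2 Regret bound

**Theorem 3.1.** *Fix a sequence of losses with $\int\ell_t^2\,\mathrm d\pi\le L^2$. The law of $\theta_t$ is exactly the mixture of the $\chi^2$-posteriors with learning rate $\eta/X$, where $nX\sim\mathrm{Gamma}(n+1,1)$. For every $\rho$,*

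$$\sum_{t=1}^T\mathbb E[\ell_t(\theta_t)]\le\sum_{t=1}^T\mathbb E_\rho[\ell_t]+\frac{\eta L^2T}{2}+\Big(1+\frac1n\Big)\frac{\chi^2(\rho\|\pi)}{\eta}.\tag{3}$$

*The expected number of particles drawn during the $T$ rounds is at most $n(1+\eta LT/2)$.*

With $n=1$ and $\eta=1/\sqrt T$, this is $O(\sqrt T)$ particles in total. The order cannot be improved.

**Proposition 3.2.** *Let $\pi$ be uniform on $[0,1]$, $L=1$ and $8/T\le\eta\le1$. Suppose that a strategy plays only points it has drawn from $\pi$, and always satisfies (3) with $n=1$. Then, for some losses, it makes at least $\eta T/32$ draws on average.*

## 4. Proofs

We begin with a standard fact on rejection sampling.

**Lemma 4.1.** *Let a target have density $f$ with respect to a proposal $\nu$. Suppose that proposals are accepted with probability $\alpha(\cdot)$, where $\int|\alpha/c-f|\,\mathrm d\nu\le\varepsilon\le1/2$ for some $c>0$. Then the first accepted proposal is within $\varepsilon$ of the target in total variation. Its expected cost is at most $2/c$ times the expected cost of one trial.*

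*Proof.* We have $|\int(\alpha/c)\,\mathrm d\nu-1|\le\varepsilon$. So normalizing $\alpha/c$ moves it by at most $\varepsilon$ in $L^1(\nu)$, and a trial succeeds with probability at least $c/2$. Apply Wald's identity. $\square$

### 4.1 Proof of Theorem 2.1

An *item* is a pair $(\theta,u)$, where $\theta\sim\pi$ and $u=V(\theta)+\phi'(U)$ with $U$ independent and uniform on $(0,M)$. It costs one evaluation. For $a\le\phi'(M)$,

$$\mathbb P(u\le a\mid\theta)=w(a-V(\theta))/M.$$

The distribution function $\Phi$ of $u$ is continuous, so the *rank* $x=M\Phi(u)$ is uniform on $(0,M)$. Since $\Phi(\lambda)=1/M$, the law of $\theta$ given $x\le1$ is $\rho$. The sampler cannot see ranks, but it can compare them by comparing the values of $u$.

**Fixed budget.** Draw $N_0=\lceil nM\rceil$ items and return one of the $n$ lowest at random. Let $X$ be the rank of the $(n+1)$-th lowest. Given $X$, the output is an item conditioned on $x<X$, so the error is at most $\mathbb E|X-1|$. As $X/M\sim\mathrm{Beta}(n+1,N_0-n)$, this is $O(n^{-1/2})$. Take $n\asymp\delta^{-2}$.

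**A sequential test.** Now take $n=4^J\in[22/\delta,88/\delta)$, and put $m_j=16^j$ and $r_j=2^{J+j}$. To test a candidate item of rank $x$, do the following for $j=0,\dots,J$.

1. Draw a Poisson number of fresh items, with mean $Mm_j$. Let $Z_j$ count those lower than the candidate.
2. Accept if $Z_j<m_j-r_j$, reject if $Z_j>m_j+r_j$, and otherwise continue.

Reject if no decision is reached. Let $\alpha(x)$ be the probability of acceptance.

The variable $Z_j$ is Poisson with mean $xm_j$. Let $P_j$ be Poisson with mean $m_j$. For each integer $s\ge0$, the relation between the Gamma and Poisson distributions gives

$$\int_0^1\mathbb P(Z_j=s)\,\mathrm dx=\frac{\mathbb P(P_j>s)}{m_j},\qquad\int_1^\infty\mathbb P(Z_j=s)\,\mathrm dx=\frac{\mathbb P(P_j\le s)}{m_j}.$$

Integrated over $x$, the probability that stage $j$ is inconclusive is therefore at most $(2r_j+1)/m_j\le3r_j/m_j$. The integrated probability that it wrongly decides whether $x\le1$ is at most

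$$\frac{\mathbb E(|P_j-m_j|-r_j)_+}{m_j}\le\frac{\mathbb E(P_j-m_j)^4}{m_jr_j^3}\le\frac{4m_j}{r_j^3}=4\cdot2^{j-3J}.$$

Summing over $j$ and adding $3r_J/m_J=3/n$, we get

$$\int_0^M|\alpha(x)-\mathbf 1_{\{x\le1\}}|\,\mathrm dx\le\frac{11}n.\tag{4}$$

If a random item is tested only when its rank is at most $B$, the expected cost of testing is at most

$$B+\sum_{j<J}m_{j+1}\frac{3r_j}{m_j}\le B+48n.\tag{5}$$

**The sampler.** Draw $N_0=\lceil nM\rceil$ items and let $B$ be the rank of the $2n$-th lowest. Then $\mathbb EB\le2$. Chebyshev's inequality for the number of ranks below $1$ gives $\mathbb P(B<1)\le3/n$.

Next, draw up to $N_0$ candidates, test those of rank at most $B$, and return the first one accepted. If none is accepted, return any point drawn.

Given $B\ge1$, (4) allows us to apply Lemma 4.1 with $c=1/M$ and $\varepsilon=11/n$. All candidates fail with probability at most $e^{-n/2}\le1/n$. The total error is thus at most $15/n\le\delta$. By (5), the expected cost is at most

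$$2N_0+2M(2+48n)+\frac3n\,N_0\,(1+48n)=O(M/\delta).\qquad\square$$

### 4.2 Proofs of the lower bounds

Assume $\phi'(0+)>-\infty$, and normalize $\phi$ so that $\phi'(0+)=0$. Let $\pi$ be uniform on $[0,1]$, $q_0=2/M$ and $v=\phi'(M/2)$.

Consider functions $V$ with values in $\{0,v\}$, and put $q=\pi(V=0)$. Such an instance is $M$-bounded if $q\ge1/M$. The mass $f(q)=\rho(V=v)$ is continuous in $q$. Since $q_0w(v)=1$, it is zero for $q\ge q_0$ and positive for $q<q_0$.

**No exact sampler.** Suppose there is one, and run it on an instance $V$ with $q=3/(2M)$. For some $n$ and $c>0$, it has probability $c$ of stopping within $n$ evaluations and returning a point where $V=v$.

Divide $[0,1]$ into $K$ equal cells. Obtain $V_K$ by setting $V$ to zero on each cell independently with probability $3/4$. A run of the above kind involves at most $n+1$ cells. So on $V_K$ the sampler returns a point where $V_K=v$ with probability at least $c4^{-n-1}$.

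But as $K\to\infty$, we have $\pi(V_K=0)\ge q_0$ with probability tending to one. On that event an exact sampler almost surely avoids such points. This is a contradiction.

**An information inequality.** Consider a $\delta$-accurate sampler with $\mathbb EN\le C$. Under $\mathbb P_q$, let $V$ equal $0$ with probability $q$ and $v$ otherwise, independently on each of the $K$ cells. Let $A$ be the event that $N\le n$ and $V=v$ at the output. For $q>1/M$, the law of large numbers and Markov's inequality give, as $K\to\infty$,

$$f(q)-\delta-\frac Cn-o(1)\le\mathbb P_q(A)\le f(q)+\delta+o(1).\tag{6}$$

Similarly, $\mathbb E_q\min(N,n)\le C+o(1)$.

To decide whether $A$ occurs, we read at most $\min(N,n)+1$ cells, and each new cell gives an independent Bernoulli variable. By the chain rule and data processing,

$$(C+1+o(1))\,\mathrm{kl}(q,q_0)\ge\mathrm{kl}\big(\mathbb P_q(A),\mathbb P_{q_0}(A)\big).$$

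Take $q=q_0(1-s)$ with $0<s<1/2$, so that

$$\mathrm{kl}(q,q_0)\le\frac{(q-q_0)^2}{q_0(1-q_0)}\le\frac{4s^2}M.$$

Let $K\to\infty$ and then $n\to\infty$. Whenever $f(q)\ge3\delta$, we obtain

$$C+1\ge\frac{M}{4s^2}\,\mathrm{kl}(f(q)-\delta,\delta)\ge\frac{M\delta}{16s^2}.\tag{7}$$

With $s=1/4$, the first inequality gives $C\ge c\log(1/\delta)$ for small $\delta$. This completes Theorem 2.2(i), and gives the lower bound for $1<p\le3/2$.

**Power divergences.** For $p>1$, normalize $\phi_p$ so that $w(y)=y_+^k$ with $k=1/(p-1)$. Put $r=(\lambda-v)/v$ and $b=M/2-1+s\in[1,M]$. The equation $G(\lambda)=1$ reads

$$(1-s)(1+r)^k+br^k=1,\qquad f(q)=br^k.$$

If $k>1$, then $r\le1$ and $(1+r)^k\le1+2^kr$. Hence $s\le(2^k+M)r$. Taking $s=(2^k+M)(3\delta)^{1/k}$ in (7) gives $C+1\ge c\,\delta^{1-2/k}=c\,\delta^{3-2p}$.

If $k\le1$, then $1\le(1+r)^k\le1+r^k$. Hence

$$s/2\le f(q)\le s.\tag{8}$$

Taking $s=6\delta$ in (7) gives $C+1\ge M/(576\,\delta)$.

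**Fixed budget, $p\ge2$.** Suppose $N\le n$. Then (6) holds without the term $C/n$. Moreover, $\mathbb P_q(A)$ is a nonnegative combination of the monomials $q^i(1-q)^{n+1-i}$. Put

$$q_2=q_0(1-s),\qquad\beta=\sqrt{q_0q_2}+\sqrt{(1-q_0)(1-q_2)},\qquad q_1=\sqrt{q_0q_2}/\beta.$$

By Cauchy–Schwarz,

$$\beta^{n+1}\,\mathbb P_{q_1}(A)\le\sqrt{\mathbb P_{q_0}(A)\,\mathbb P_{q_2}(A)}.$$

The logit of $q_1$ is the average of those of $q_0$ and $q_2$. As the logit is concave on $(0,1/2]$, we have $q_2\le q_1\le q_0(1-s/2)$. Take $s=80\delta$ and let $K\to\infty$. Then (6) and (8) give $19\delta\,\beta^{n+1}\le9\delta$. By Jensen's inequality, $-\log\beta\le\mathrm{kl}(q_2,q_0)/2\le2s^2/M$. Therefore

$$n+1\ge\frac{M\log2}{12800\,\delta^2}.\qquad\square$$

Together with Theorem 2.1, this proves Theorem 2.3 for $p\ge2$.

### 4.3 Estimating functions of $\lambda$

Empirical distributions need not be $M$-bounded, so we first extend the definition of $\lambda$. Let $I=[\phi'(1),\phi'(2M)]$. For a probability $\mu$ on $[0,\infty]$ and $a\in I$, put

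$$G_\mu(a)=\int w(a-z)\,\mu(\mathrm dz)+h(a),\qquad h(a)=\left(\frac{(a-\phi'(M))_+}{\phi'(2M)-\phi'(M)}\right)^3,$$

with $w(-\infty)=0$. The equation $G_\mu=1$ has a unique root $\lambda(\mu)\in I$. It equals $\lambda$ when $\mu$ is the law of $V$ in an $M$-bounded instance. We write $\mu_m$ for the empirical distribution of $m$ independent draws from $\mu$.

**Lemma 4.2.** *There is a nondecreasing function $\omega$, positive away from $0$ and independent of $\mu$, such that*

$$G_\mu(b)-G_\mu(a)\ge\omega(b-a)\quad\text{whenever }a<b\text{ in }I\text{ and }G_\mu(a)\ge1/2.$$

*If $w'$ is continuous and positive on $\{w>0\}$, we can take $\omega(t)=ct$.*

*Proof.* If $h(a)\ge1/4$, use the convexity of $h$. Otherwise $\int w(a-z)\mu(\mathrm dz)\ge1/4$. The integrand is at most $2M$, so it is at least $1/8$ on a set of mass at least $1/(16M)$. On this set, $a-z$ and $b-z$ lie in the compact interval $[\phi'(1/8),\phi'(2M)]$, where $w$ is continuous and strictly increasing. $\square$

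In particular, if $\xi_0=G_\nu(\lambda(\mu))-1$ satisfies $|\xi_0|\le1/2$, then

$$\omega(|\lambda(\nu)-\lambda(\mu)|)\le|\xi_0|.\tag{9}$$

When $\omega(t)=ct$, the boundedness of $I$ gives $|\lambda(\nu)-\lambda(\mu)|\le C|\xi_0|$ without restriction. Hoeffding's inequality then yields

$$\mathbb P(|\lambda(\mu_m)-\lambda(\mu)|>s)\le2e^{-c'ms^2}.\tag{10}$$

For $1<\kappa\le3$, let $C^\kappa(I)$ be the space of functions with $d=\lceil\kappa\rceil-1$ derivatives, the last being $(\kappa-d)$-Hölder. Put $W(\delta)=\delta^{1-2/\kappa}$ if $\kappa<2$, $W(\delta)=\log(1/\delta)$ if $\kappa=2$, and $W(\delta)=1$ if $\kappa>2$.

**Lemma 4.3.** *Assume that $w'>0$ on $\{w>0\}$. Assume that $g$ and the functions $w(\cdot-z)$, $z\ge0$, lie in a fixed bounded subset of $C^\kappa(I)$. Put $F(\mu)=g(\lambda(\mu))$. Let $\varepsilon>0$, $\delta\in(0,1/2]$, and let $n\ge\varepsilon^{-2/\min(\kappa,2)}$ be an integer. From draws of $\mu$, one can compute a random variable $Y$ such that*

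$$|Y-F(\mu_{2n})|\le C_1\varepsilon\ \text{ surely},\qquad|\mathbb EY-F(\mu)|\le C_1\delta,$$

*where $\mu_{2n}$ is formed from the first $2n$ draws. The expected number of draws is at most $2n+C_1W(\delta)/\varepsilon$. If $\kappa>2$, one may take $\delta=0$. The constant $C_1$ depends only on $\phi$, $M$, $\kappa$ and the bounded subset.*

*Proof.* **Expansion.** Take two distributions $\nu,\nu'$. Put $a=\lambda(\nu)$ and $e=\lambda(\nu')-a$. For integers $0\le i<\kappa$, put $\gamma_i=G_\nu^{(i)}(a)$ and $\xi_i=G_{\nu'}^{(i)}(a)-\gamma_i$. These numbers are bounded. By Lemma 4.2, $\gamma_1\ge c$ and $e=O(|\xi|)$. Taylor's formula for $G_{\nu'}$ gives

$$0=\xi_0+(\gamma_1+\xi_1)e+\tfrac12(\gamma_2+\xi_2)e^2+O(|e|^\kappa).$$

Thus $e=-\xi_0/\gamma_1+O(|\xi|^{\min(\kappa,2)})$. Substituting this back,

$$e=-\frac{\xi_0}{\gamma_1}+\frac{\xi_0\xi_1}{\gamma_1^2}-\frac{\gamma_2\xi_0^2}{2\gamma_1^3}+O(|\xi|^\kappa).$$

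When $\kappa\le2$, the term in $e^2$ in the first display and the quadratic terms in the second are omitted. Composing with $g$, we see that $F(\nu')-F(\nu)$ is a linear form in $\xi$, plus a quadratic form in $\xi$, plus $O(|\xi|^\kappa)$. The coefficients are bounded and do not depend on $\nu'$.

**Subsampling.** Let $\nu$ be the empirical distribution of a fixed sample of size $N\ge2$. Let $U_m$ be the average of $F$ over its subsamples of size $m$.

For a random subsample, $\xi$ is a centered mean of $m$ bounded vectors drawn without replacement. Its covariance is $(1/m-1/N)\Sigma$, where $\Sigma$ is bounded and does not depend on $m$. Hoeffding's inequality remains valid without replacement (Hoeffding, 1963), so $\mathbb E|\xi|^\kappa=O(m^{-\kappa/2})$. Hence, uniformly over samples,

$$U_m=F(\nu)+b_\nu\Big(\frac1m-\frac1N\Big)+O(m^{-\kappa/2}),\tag{11}$$

with $b_\nu$ bounded.

Define $S_m=2U_{2m}-U_m$ on a sample of size $2m$, and $\Delta_m=2U_{4m}-3U_{2m}+U_m$ on a sample of size $4m$. The first two terms of (11) cancel in $\Delta_m$. So, surely,

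$$|S_m-F(\mu_{2m})|\le Cm^{-\min(\kappa,2)/2},\qquad|\Delta_m|\le Cm^{-\kappa/2}.$$

Since $\mathbb EU_m=\mathbb EF(\mu_m)$, we have $\mathbb E\Delta_m=\mathbb ES_{2m}-\mathbb ES_m$. Also $\mathbb ES_m\to F(\mu)$ by (10). Therefore

$$F(\mu)=\mathbb ES_n+\sum_{m\in\{n,2n,4n,\dots\}}\mathbb E\Delta_m.$$

**Randomization.** Select at most one index $m\le\delta^{-2/\kappa}$ in this sum, each with probability $p_m=m^{-\kappa/2}/(4\varepsilon)$. These probabilities sum to at most one, because $n^{-\kappa/2}\le\varepsilon$.

Return $Y=S_n+\Delta_m/p_m$, with $\Delta_m$ computed on fresh draws, or $Y=S_n$ if no index is selected. The correction is $O(\varepsilon)$. The omitted terms sum to $O(\delta)$. The additional expected cost is $\sum_m4mp_m=O(W(\delta)/\varepsilon)$. $\square$

### 4.4 Proofs of the remaining upper bounds

We propose $\theta\sim\pi$ and put $v=V(\theta)$. By Lemma 4.1, it is enough to toss a coin with probability $c\,(w(\lambda-v)+O(\delta))$. The constant $c>0$ must be fixed, and the error and cost bounds must be uniform in $v$ and in the instance.

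**Theorem 2.2(iii).** Put $a_0=\phi'(1)$ and $g(a)=w(a-v)/w(a_0-v)$. Since $\log w$ is Lipschitz, $1\le g\le K$ on $I$ for a constant $K$. The assumption then bounds $g$ in $C^3(I)$, uniformly in $v$.

Lemma 4.3 with $\varepsilon=1/C_1$ and $\delta=0$ gives $Y\in[0,K+1]$ with mean $g(\lambda)$, at bounded expected cost. Accept with probability $Yw(a_0-v)/(K+1)$, which is at most one because $w(a_0)=1$. $\square$

For $\phi_p$ with $p\le1$ we have $w'=w^{2-p}$, so Theorem 2.2(iii) applies. Theorem 2.2(ii) is proved in Appendix B.

**Theorem 2.3 for $1<p<2$, $p\ne3/2$.** Here $w(y)=y_+^k$ with $k=1/(p-1)>1$. Put $y=\lambda-v$, $g(a)=(a-v)_+^k$ and $\kappa=\min(k,3)$. The estimator of Lemma 4.3 may be negative when $y$ is small, so we first locate the scale of $y$.

Let $s_j=2^{-j}$, and let $J$ be minimal with $s_J^k\le\delta$. Choose $K_0\ge2+\max I$ with $(K_0-2)^k\ge C_1$, and put $K=(2K_0+3)^k+C_1$. Set

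$$n_j=\Big\lceil s_j^{-\max(k,2)}+K_1s_j^{-2}(J-j+1)\Big\rceil,\qquad\beta_j=4^{-(k+1)(J-j)}.$$

By (10), a large constant $K_1$ ensures $\mathbb P(|\lambda(\mu_m)-\lambda|>s_j)\le\beta_j$ for all $m\ge n_j$.

For $0\le j\le J$, define the following variables, all on independent samples:

- $\hat y_j=\lambda(\mu_{n_j})-v$;
- $Y_j$, the estimator of Lemma 4.3 with $n=n_j$ and $\varepsilon=s_j^k$.

Let $\bar Y_j$ be the projection of $Y_j$ on $[0,Ks_j^k]$. Let $\tau$ be the first $j$ with $\hat y_j>K_0s_j$. If there is none, put $\tau=\infty$ and $\bar Y_\infty=0$.

The coin is $\mathbf 1\{Z\le\bar Y_\tau/K\}$, with $Z$ independent and uniform on $(0,1)$. We draw $Z$ first and go through the stages in order. If $Z>s_j^k$ at the start of stage $j$, the coin is $0$ and we stop without further draws. Among the $Y_j$, only $Y_\tau$ is ever computed.

*Accuracy.* Let $\sigma$ be the first $j$ with $|\hat y_j-y|>s_j$, or $\infty$ if there is none. We split $\mathbb E[\bar Y_\tau-y_+^k]$ into three cases.

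(a) Suppose $\sigma=i\le\min(\tau,J)$. Then $y\le2(K_0+1)s_i$, because stage $i-1$ was accurate and did not stop. For $i=0$ this follows from the choice of $K_0$. Both $\bar Y_\tau$ and $y_+^k$ thus lie in $[0,Ks_i^k]$. These events contribute at most $K\sum_is_i^k\beta_i=O(\delta)$.

(b) Suppose $\sigma=\tau=\infty$. Then $y\le(K_0+1)s_J$, and the contribution is $O(\delta)$.

(c) Suppose $\tau=j<\sigma$. This event is independent of $Y_j$, and it is possible only if

$$(K_0-1)s_j<y\le2(K_0+1)s_j.\tag{12}$$

Under (12), the choice of $K_0$ and $K$ gives $Y_j=\bar Y_j$ whenever $|\lambda(\mu_{2n_j})-\lambda|\le s_j$. Lemma 4.3 and (10) also give $\mathbb EY_j^2=O(s_j^{2k})$. By Cauchy–Schwarz,

$$\mathbb E|Y_j-\bar Y_j|=O(s_j^k\beta_j^{1/2})=O(\delta).$$

Hence $\mathbb E\bar Y_j=y^k+O(\delta)$. These events are disjoint for different $j$, so together they contribute $O(\delta)$.

The coin therefore has probability $(y_+^k+O(\delta))/K$.

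*Cost.* Stage $j$ is run only if $Z\le s_j^k$. The expected cost is thus at most

$$\sum_js_j^kn_j+\sum_j\mathbb P(\tau=j)\,s_j^k\Big(2n_j+\frac{C_1W(\delta)}{s_j^k}\Big)\le3\sum_{j=0}^Js_j^kn_j+C_1W(\delta).$$

For $k<2$, this is $O(s_J^{k-2})=O(\delta^{3-2p})$. For $k>2$, it is $O(J)=O(\log(1/\delta))$. $\square$

For $k=2$ this construction loses a logarithm. Appendix A removes it.

### 4.5 Proofs of the results in Section 3

*Proof of Theorem 3.1.* Fix $t$, and let $w(y)=y_+/2$. The pairs (particle, score) form a Poisson process. The particles with score at most $a$ have intensity $n\,w(a-V)\,\pi$, of total mass $nG(a)$.

Let $a$ be the $(n+1)$-th lowest score and $X=G(a)$. Then $nX\sim\mathrm{Gamma}(n+1,1)$. Given $a$, a particle chosen uniformly among the $n$ lower ones has law

$$\frac{w(a-V)}{X}\,\pi=w\Big(\frac aX-\frac VX\Big)\pi.$$

This is the $\chi^2$-posterior with learning rate $\eta/X$. The law of $X$ does not depend on $t$, and $\mathbb E[1/X]=1$ and $\mathbb EX=1+1/n$. Averaging (1) over $X$ gives (3).

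Now let $b$ be the $n$-th lowest score. The particles examined at time $t$ are those with $2\Gamma_i/n\le b$. Exactly $n$ of them have score at most $b$. Given $b$, the number of the others is Poisson with mean

$$n\Big(\frac b2-G(b)\Big)\le\frac n2\int V\,\mathrm d\pi\le\frac{n\eta LT}2.$$

Since the losses are nonnegative, $b$ is nondecreasing in $t$. The particles examined at time $T$ therefore include all earlier ones. $\square$

*Proof of Proposition 3.2.* Put $\varepsilon=8/(\eta T)$ and $\ell_t=\mathbf 1_{(\varepsilon,1]}$. Let $\rho$ be uniform on $[0,\varepsilon]$. Then $\chi^2(\rho\|\pi)\le1/\varepsilon$, so the right-hand side of (3) is at most $3T/4$. A strategy making $N$ draws finds a point of $[0,\varepsilon]$ with probability at most $\varepsilon\,\mathbb EN$. Its expected loss is at least $T(1-\varepsilon\,\mathbb EN)$, which forces $\mathbb EN\ge1/(4\varepsilon)$. $\square$

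## Appendix

### A. The Case $p=3/2$

Keep the definitions of $y,s_j,J,\hat y_j,\tau,\bar Y_j$ from Section 4.4 with $k=2$, but now take $n_j=4^j\lceil K_1\log(1/\delta)\rceil$.

Call a quantity *negligible* if, for any fixed power of $\delta$, a large enough $K_1$ makes it at most of that order. All estimators and conditional expected costs below are $O(\delta^{-2})$, so events of negligible probability can be ignored. By (10), we may assume that one of the following holds:

- $\tau=\infty$ and $y\le(K_0+1)s_J$;
- $\tau=j$ for some $j$ satisfying (12), in which case $\mathbb E\bar Y_j=y^2+O(\delta)$ as before.

We replace the variable $Z$ by two random walks.

**The walks.** If $v\ge\phi'(M)$, then $y\le0$ and we return $0$. Otherwise, one draw $z\sim\mu$ gives a step that equals $+1$ with probability $\frac12+\frac{1-w(v-z)}{4M}$, and $-1$ otherwise. Its mean is $m=(1-G(v))/(2M)$.

The function $G$ is convex and Lipschitz on $[0,\phi'(M)]$, with $G(0)=0$ and $G(\lambda)=1$. Hence $m_+\asymp y_+$. In particular, (12) implies $m\ge2c_0s_j$ for a known constant $c_0>0$.

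Let $u_i$ be the probability that a walk started at $0$ avoids $-1$ during its first $i$ steps. For $m>0$, the gambler's ruin formula gives $u_\infty=2m/(1+m)$. Conditioned on ruin, the walk has drift $-m$ and mean lifetime $1/m$, so $u_i\le2m+1/(mi)$. As $u_i$ is nondecreasing in $m$, it follows that for every $m$,

$$u_i\le C(m_++i^{-1/2}).\tag{13}$$

Under (12), the difference $u_{n_j}-u_\infty\le\sum_{i>n_j}e^{-im^2/2}$ is negligible.

**An estimator of $1/u_\infty$.** Let $\hat m$ be the maximum of $c_0s_j$ and an average of $n_j$ fresh steps. Let $\bar m_1,\bar m_2,\dots$ be further independent averages of $n_j$ steps, each projected on $[\hat m/2,3\hat m/2]$. Draw $R$ with $\mathbb P(R=r)=2^{-r}$ for $r\ge1$, and put

$$H_j=\frac12+\frac1{2\hat m}\Big(1+2^R\prod_{i=1}^R\big(1-\bar m_i/\hat m\big)\Big).$$

Then $0\le H_j\le C/s_j$, and computing $H_j$ costs $O(n_j)$ on average. Summing the geometric series gives

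$$\mathbb E[H_j\mid\hat m]=\frac12+\frac1{2\,\mathbb E[\bar m_1\mid\hat m]}.$$

Under (12), an average of $n_j$ steps lies in $[0.9m,1.1m]$ except with negligible probability. Thus $\mathbb EH_j-1/u_\infty$ is negligible.

**The coin.** Run two independent walks in parallel, and return $0$ as soon as one hits $-1$. When both have survived $n_j$ steps, compute $\hat y_j$. If $\tau=j$, stop and return $1$ with probability $\bar Y_jH_jH_j'/K'$. Here $H_j'$ is an independent copy of $H_j$, and the constant $K'$ bounds the product. If stage $J$ ends without stopping, return $0$.

Given $\tau=j$ satisfying (12), the probability of returning $1$ is

$$\frac{u_{n_j}^2(\mathbb EH_j)^2\,\mathbb E\bar Y_j}{K'}=\frac{y^2+O(\delta)}{K'}.$$

In the case $\tau=\infty$ it is $0$, and $y_+^2=O(\delta)$.

For the cost, put $j=\min(\tau,J)$, so that $m_+=O(s_j)$. By (13), the expected number of steps is

$$O\Big(\sum_{i<n_j}u_i^2\Big)=O(m_+^2n_j+\log n_j)=O(\log(1/\delta)).$$

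Computing the $\hat y_i$ costs at most a constant times the number of steps. The final estimators cost $O(s_j^{-2}\log(1/\delta))$ on average, and are needed with probability $u_{n_j}^2=O(s_j^2)$. The total is $O(\log(1/\delta))$, which completes Theorem 2.3. $\square$

### B. Proof of Theorem 2.2(ii)

The set $\mathcal P$ of probabilities on $[0,\infty]$ is weakly compact, and $\lambda(\cdot)$ is continuous on it by (9). Fix an integer $i\ge0$. On $\mathcal P\times[i,i+1]$, define

$$F(\mu,v)=\frac{w(\lambda(\mu)-v)}{4M}.$$

Since $\phi'(0+)=-\infty$, the function $w$ is positive. So $\varepsilon\le F\le1/2$ for some $\varepsilon>0$.

For a continuous function $R$ on this compact set, put $B_nR(\mu,v)=\mathbb ER(\mu_n,v)$. This function is continuous, and $B_nR\to R$ uniformly. Indeed, after identifying $[0,\infty]$ with $[0,1]$, $R$ is uniformly continuous for the Wasserstein distance $W_1$, and $\mathbb EW_1(\mu_n,\mu)\le n^{-1/2}$.

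Set $R_0=F$ and $R_{j+1}=R_j-B_{n_j}R_j$, with $n_j$ so large that $\|R_{j+1}\|_\infty\le\varepsilon2^{-j-1}$. Then $F=\sum_{j\ge0}B_{n_j}R_j$.

Given a proposal with $v\in[i,i+1)$, draw $j\ge1$ with probability $2^{-j}$ and compute

$$Y=F(\mu_{n_0},v)+2^jR_j(\mu_{n_j},v).$$

This uses finitely many draws, lies in $[0,1]$, and has mean $w(\lambda-v)/(4M)$. Accepting with probability $Y$ gives an exact sampler. $\square$

## References

- Alquier, P. (2021). Non-exponentially weighted aggregation: regret bounds for unbounded loss functions. *ICML*.
- Block, A. and Polyanskiy, Y. (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*.
- Broadie, M., Du, Y. and Moallemi, C. (2011). Efficient risk estimation via nested sequential simulation. *Management Science*.
- Cui, H. and Liu, J. (2025). A black-box debiasing framework for conditional sampling. arXiv:2510.11071.
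- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Holtz, O., Nazarov, F. and Peres, Y. (2011). New coins from old, smoothly. *Constructive Approximation*.
- Huang, A., Block, A., Liu, Q., Jiang, N., Krishnamurthy, A. and Foster, D. (2025). Is Best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. arXiv:2503.21878.
- Huber, M. (2017). A Bernoulli mean estimate with known relative error distribution. *Random Structures & Algorithms*.
- Keane, M. and O'Brien, G. (1994). A Bernoulli factory. *ACM TOMACS*.
- Koskela, J., Karvonen, T., Łatuszyński, K. and Spanò, D. (2025). A debiased Bernoulli factory and unbiased estimation of a probability. arXiv:2510.01941.
- Maddison, C., Tarlow, D. and Minka, T. (2014). A* sampling. *NeurIPS*.
- Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability*.
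- Rhee, C.-H. and Glynn, P. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*.
- Westerhout, J. and Nguyen, H. D. (2026). Exact solutions to unrestricted generalized variational inference problems. arXiv:2606.25492.
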